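# A SHORT PROOF OF CONVERGENCE FOR CLIPPED OPTIMIZATION OVER HIERARCHICAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method H²GT-CLIP clips client gradients, averages them at hubs, and runs gradient tracking with a clipped step between the hubs. Its two-phase convergence under $(H_0,H_1)$-smoothness was recently proved through thirteen lemmas and two inductions. We give a proof with five elementary lemmas and one three-step induction. The key fact is that clipping at most doubles a relative error. All hub messages are therefore close to one vector, the clipped global gradient, and the network performs clipped gradient descent with relative error at most $\frac12$. No alignment argument and no smoothness estimate for tracker increments is needed. We recover the convex, strongly convex, refined and nonconvex guarantees under the original hypotheses, with smaller constants. The proof also shows that the number of gossip steps per round can depend on the spectral gap alone.

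## 1 INTRODUCTION

In a hierarchical network, each of $n$ hubs serves a set $\mathcal C_i$ of $m$ clients and gossips with neighboring hubs. The task is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j\in\mathcal C_i}f_{ij}(x).\tag{1}$$

Anonymous (2026), cited below as [HN], introduced H²GT-CLIP for this problem when curvature grows with suboptimality. The main result there is Theorem 4, with its refinement Theorem 5. For convex objectives the gap first contracts geometrically and then decays as $\mathcal O(1/K)$. Under strong convexity the second phase is geometric too.

That proof has two laborious parts. One shows that an average of clipped vectors is aligned with the gradient, by counting good and bad clients. The other bounds the change of each hub message between rounds, which requires comparing smoothness moduli at different hubs. Both parts disappear when messages and trackers are measured by their distance to the clipped global gradient.

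**Contributions.**

1. *One estimate for the messages.* Every hub message is within relative distance $\frac25$ of the clipped global gradient, up to a consensus term (Lemma 4). The induction uses nothing else about the messages.
2. *One induction for all regimes.* A single step-size condition covers both parameter choices of [HN]. Theorem 1 then gives Theorems 4, 5 and 8 of [HN] at full strength (Corollaries 1 and 2).
3. *Sharper conclusions.* The constants $25$ and $3600$ become $3$ and $540$. The gossip count loses its logarithmic dependence on $n$ and on the initial curvature, and the initial mixing becomes optional.

The proofs are in the appendix and use no result of [HN].

## 2 RELATED WORK

**Generalized smoothness and clipping.** Centralized two-phase rates are due to Lobanov et al. (2024) and Vankov et al. (2025) for $(L_0,L_1)$-smoothness, and to Lobanov & Koloskova (2026) for $(H_0,H_1)$-smoothness. The clipped true gradient serves as a reference vector in Koloskova et al. (2023) and Erickson & Johansson (2026). Our Lemma 1 is the angular-distance inequality of Massera & Schäffer (1958), with clipping in place of normalization and with the same proof. Close variants are Lemma 8 of Bo & Wang (2026) and Lemma 5 of [HN], which is applied there only to mini-batch noise. Descent under relative gradient errors is classical (Polyak, 1987; Carter, 1991). Counting iterations by an integral is also standard (see Attouch & Bolte, 2009).

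**Distributed methods.** Gradient tracking (Nedić et al., 2017) and Chebyshev gossip (Scaman et al., 2017) are established tools. Ye et al. (2023) analyze their combination as an inexact centralized method. Liu et al. (2025) write the tracker as a local gradient plus a correction, and we use a similar splitting. Luo et al. (2026), Bo & Wang (2026) and Mei & Zhang (2026) treat normalized or clipped tracking without a client level.

The only earlier proof of the hierarchical theorem that we know is that of [HN]. We keep three of its ideas: averaging the smoothness moduli, bounding network errors inductively by the slowly varying clipped gradient norm, and using convexity to bound the modulus by the gradient. Table 1 shows what changes.

Table 1: Ingredients of the two proofs of Theorems 4 and 5 of [HN].

| Task | [HN] | This paper |
|---|---|---|
| Averages of clipped vectors | Angle bound, client counting, hub alignment, second moments (Lemmas 4, 10, 15, 17) | Triangle inequality (Lemmas 1, 4) |
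| Tracker increments | Self-bounding gradients, moduli at hub iterates, Lipschitz messages (Lemmas 3, 14, 16) | Not needed |
| One descent step | Lemmas 2, 13 | Lemma 2 |
| Iteration count | Lemmas 7–9 | One integral (Lemma 3) |
| Gossip | Lemma 6 | Lemma 5 (same argument) |
| Induction | One for each parameter choice | One |

## 3 PROBLEM SETUP AND STRUCTURAL RESULTS

**Notation.** Fix a step $\gamma>0$ and a radius $\tau>0$. For $a\in\mathbb R^d$ put

$$w(a):=\frac{\tau}{\max\{\tau,\|a\|\}},\qquad \mathrm{clip}_\tau(a):=w(a)\,a,\qquad \Phi_\tau(a):=\|a\|\min\{\|a\|,\tau\}.$$

Clipping is the projection onto a ball, so it is non-expansive. The *clipped global gradient* is $c(x):=\mathrm{clip}_\tau(\nabla f(x))$. Let $f^\star:=\inf f$, $F:=f-f^\star$, $F_0:=F(x^0)$ and $S:=\{x:F(x)\le F_0\}$. In convex statements $f$ has a minimizer $x^\star$, and $R:=\sup_{x\in S}\|x-x^\star\|$ is finite. We write $\log^+t:=\max\{\log t,0\}$ and read $1/\sqrt{H_1}$ as $+\infty$ if $H_1=0$.

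A matrix $\mathbf A\in\mathbb R^{n\times d}$ has rows $a_i$, row mean $\bar a$ and norm

$$\|\mathbf A\|_n:=\Big(\frac1n\sum_i\|a_i\|^2\Big)^{1/2}\ \ge\ \|\bar a\|.$$

Clipping a matrix, or adding a vector to it, is done row by row.

### 3.1 Assumptions

The hypotheses and thresholds are those of [HN].

**Assumption 1** ($(H_0,H_1)$-smoothness). Each $f_{ij}$ is differentiable with finite infimum $f_{ij}^{\inf}$, and whenever $\|y-x\|\le1/\sqrt{H_1}$,

$$\|\nabla f_{ij}(y)-\nabla f_{ij}(x)\|\le\big(H_0+H_1(f_{ij}(x)-f_{ij}^{\inf})\big)\|y-x\|.$$

**Assumption 2** (client dissimilarity). For some $\nu\le\frac16$ and all $i,x$, we have $\frac1m\sum_j\|\nabla f_{ij}(x)-\nabla f_i(x)\|^2\le\nu^2\|\nabla f_i(x)\|^2$.

**Assumption 3** (hub heterogeneity). For some $\nu_h\le\frac1{48}$ and all $i,x$, we have $\|\nabla f_i(x)-\nabla f(x)\|\le\nu_h\|\nabla f(x)\|$.

The main proof uses only two consequences. Put $\widehat H_0:=H_0+H_1\big(f^\star-\frac1{nm}\sum_{i,j}f_{ij}^{\inf}\big)$. The moduli in Assumption 1 average to $M(x):=\widehat H_0+H_1F(x)$, so

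$$\|\nabla f(y)-\nabla f(x)\|\le M(x)\|y-x\|\qquad\text{if }\|y-x\|\le1/\sqrt{H_1}.\tag{2}$$

We abbreviate $M:=M(x^0)$. Next, $\nu(1+\nu_h)+\nu_h\le\frac{55}{288}<\frac15$. The triangle inequality and Cauchy–Schwarz therefore give, for all $i$ and $y$,

$$\frac1m\sum_j\|\nabla f_{ij}(y)-\nabla f(y)\|\le\nu\|\nabla f_i(y)\|+\nu_h\|\nabla f(y)\|\le\frac15\|\nabla f(y)\|.\tag{3}$$

### 3.2 Clipping and relative errors

**Lemma 1** (clipping at most doubles a relative error). *For all $a,b\in\mathbb R^d$,*

$$\|\mathrm{clip}_\tau(b)-\mathrm{clip}_\tau(a)\|\le2w(a)\|b-a\|.$$

Clipped gradient descent has the effective step size $\gamma w(\nabla f(x))$. Call the pair $(\gamma,\tau)$ *admissible* if

$$\gamma\tau\sqrt{H_1}\le\tfrac16\qquad\text{and}\qquad\gamma\,w(\nabla f(x))\,M(x)\le\tfrac1{16}\quad\text{for all }x\in S.\tag{4}$$

The first condition keeps steps within the range of (2). The second compares the effective step size with the local curvature.

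**Lemma 2** (one inexact step). *Assume (2) and (4). Let $x\in S$ and $x^+=x-\gamma u$, where $\|u-c(x)\|\le\eta\|c(x)\|$ and $\eta\le\frac12$. Then*

$$F(x^+)\le F(x)-\big(\tfrac56-\eta\big)\gamma\,\Phi_\tau(\nabla f(x)),\qquad\|\nabla f(x^+)\|\ge\tfrac9{10}\|\nabla f(x)\|.$$

*In particular $x^+\in S$ and $\|c(x^+)\|\ge\frac9{10}\|c(x)\|$.*

### 3.3 From descent to two phases

**Lemma 3** (iteration count). *Let $f$ be convex, let $q,\varepsilon,r>0$ with $r\ge R$, and let $y^0=x^0$. Suppose that $F(y^{k+1})\le F(y^k)-q\,\Phi_\tau(\nabla f(y^k))$ for all $k$. Then $F(y^K)\le\varepsilon$ whenever*

$$qK\ge\frac r\tau\log^+\frac{F_0}{\tau r}+\frac{r^2}{\varepsilon}.$$

*If $f$ is $\mu$-strongly convex, the last term may be replaced by $\max\{\frac r\tau,\frac1{2\mu}\}\log^+\frac{\tau r}\varepsilon$.*

## 4 FEDERATED LEVEL: ALL MESSAGES ARE NEAR ONE VECTOR

At a point $y$, hub $i$ collects the message

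$$d_i(y):=\frac1m\sum_{j\in\mathcal C_i}\mathrm{clip}_\tau(\nabla f_{ij}(y)).$$

We compare it with the clipped global gradient at a second point $x$, which will be the network mean.

**Lemma 4** (hub messages). *Assume (2)–(4). For every hub $i$, every $x\in S$ and every $y\in\mathbb R^d$,*

$$\|d_i(y)-c(x)\|\le\frac25\|c(x)\|+\frac{\|y-x\|}{3\gamma}.$$

The point $y$ is unrestricted, because clipped vectors are bounded. Individual hubs therefore need not stay within distance $1/\sqrt{H_1}$ of the mean. A mean-square bound on their disagreement is enough, so $n$ does not enter the argument.

## 5 DECENTRALIZED LEVEL: THE GOSSIP FILTER

Let $W$ be the symmetric doubly stochastic gossip matrix, let $J:=\frac1n\mathbf 1\mathbf 1^\top$, and assume $\lambda:=\|W-J\|_2<1$. The routine FASTMIX uses $t$ gossip steps to multiply by

$$Q_t:=T_t(W/\lambda)\big/T_t(1/\lambda),$$

where $T_t$ is the Chebyshev polynomial of the first kind. If $\lambda=0$, set $Q_0=I$ and $Q_t=J$ for $t\ge1$.

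**Lemma 5** (Chebyshev gossip). *We have $Q_tJ=JQ_t=J$, $\ \|Q_t\|_2\le1$ and $\|Q_t-J\|_2\le2e^{-t\sqrt{2(1-\lambda)}}$.*

## 6 THE HIERARCHICAL METHOD

Let $P_0:=Q_{K_{\rm in}^0}$ be the initial filter, and let $P_k=P:=Q_{K_{\rm in}}$ for $k\ge1$. Let $\mathbf D^k$ have rows $d_i(x_i^k)$. With exact gradients and full participation, H²GT-CLIP (Algorithm 3 of [HN]) starts from $x_i^0=x^0$ and $\mathbf V^0=P_0\mathbf D^0$, and iterates

$$\mathbf X^{k+1}=P\big(\mathbf X^k-\gamma\,\mathrm{clip}_\tau(\mathbf V^k)\big),\qquad\mathbf V^{k+1}=P\big(\mathbf V^k+\mathbf D^{k+1}-\mathbf D^k\big).\tag{5}$$

**Theorem 1** (H²GT-CLIP). *Let Assumptions 1–3 hold and let $(\gamma,\tau)$ be admissible. Take any $K_{\rm in}\ge\log(32)/\sqrt{2(1-\lambda)}$ and any $K^0_{\rm in}\ge0$. Then for all $k$,*

$$F(\bar x^{k+1})\le F(\bar x^k)-\frac\gamma3\,\Phi_\tau(\nabla f(\bar x^k)).\tag{6}$$

*Thus $f(\bar x^k)$ is nonincreasing and $\min_{k<K}\Phi_\tau(\nabla f(\bar x^k))\le3F_0/(\gamma K)$. Moreover, for every positive $r\ge R$:*

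*(a) if $f$ is convex, then $F(\bar x^K)\le\varepsilon$ whenever*

$$K\ge\frac{3r}{\gamma\tau}\log^+\frac{F_0}{\tau r}+\frac{3r^2}{\gamma\varepsilon};$$

*(b) if $f$ is $\mu$-strongly convex, then $F(\bar x^K)\le\varepsilon$ whenever*

$$K\ge\frac{3r}{\gamma\tau}\log^+\frac{F_0}{\tau r}+\max\Big\{\frac{3r}{\gamma\tau},\frac3{2\gamma\mu}\Big\}\log^+\frac{\tau r}\varepsilon.$$

To recover the results of [HN], it remains to check (4) for their parameters. Both corollaries keep Assumptions 1–3 and the gossip counts of Theorem 1.

**Corollary 1** (Theorems 4 and 8 of [HN]). *If $\tau\le M/\sqrt{H_1}$ and $\gamma\le1/(16M)$, then all conclusions of Theorem 1 hold.*

[HN] takes $\gamma\le1/(256M)$ and $K_{\rm in}=\lceil\log(64n)/\sqrt{2(1-\lambda)}\rceil$. It obtains these bounds for $r=R$, with $25$ in place of $3$. Its further requirements, that $\gamma\le R/\tau$ and that each $f_{ij}$ be convex, are not needed. If $R=0$, then $F_0=0$ and monotonicity already gives the claim.

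**Corollary 2** (Theorem 5 of [HN]). *Let $f$ be convex and $H_1,\widehat H_0>0$. Put $\widetilde R:=\max\{R,1/\sqrt{H_1}\}$ and $\tau=\widehat H_0/(H_1\widetilde R)$, and let $\gamma=1/(C\widehat H_0)$ with $C\ge32$. Then $f(\bar x^k)$ is nonincreasing, and $F(\bar x^K)\le\varepsilon$ whenever*

$$K\ge3C\,H_1\widetilde R^2\log^+\frac{H_1F_0}{\widehat H_0}+\frac{3C\,\widehat H_0\widetilde R^2}{\varepsilon}.$$

[HN] takes $C=180$ and $K_{\rm in}=\lceil\log(2048n\Gamma)/\sqrt{2(1-\lambda)}\rceil$, where $\Gamma=\max\{1,\gamma M\}$. Its constant is $3600$, against $3C=540$ here.

**The single-level methods.** For $n=1$, iteration (5) reads $x^{k+1}=x^k-\gamma d_1(x^k)$, which is the federated method HUBCLIP. Theorem 1 of [HN] uses a step with $\gamma\le\min\{1/(16M),1/(6\sqrt{H_1}\tau)\}$. This is admissible, so that theorem follows as well. The decentralized method GT-CLIP has no dissimilarity assumption and needs a variant of the induction. Appendix E gives it, and the results above do not depend on it.

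**Limitations.** The proof of Theorem 1 relies on the pointwise hub condition. It shows that tracking does no harm under this condition, but it does not explain the benefit of tracking for very different hubs. We do not revisit the stochastic, heavy-tailed or privacy results of [HN].

## A PROOFS OF THE STRUCTURAL RESULTS

### A.1 Proof of Lemma 1

Let $\alpha=\max\{\tau,\|a\|\}$ and $\beta=\max\{\tau,\|b\|\}$. Then

$$\frac b\beta-\frac a\alpha=\frac{b-a}\alpha+\frac b\beta\cdot\frac{\alpha-\beta}\alpha.$$

Since $\|b\|\le\beta$ and $|\alpha-\beta|\le\|b-a\|$, each term on the right has norm at most $\|b-a\|/\alpha$. Multiply by $\tau$. □

### A.2 Proof of Lemma 2

Write $g=\nabla f(x)$ and $c=c(x)$. We have $\|u\|\le\frac32\|c\|$ and $\|c\|=w(g)\|g\|\le\tau$. By (4), the bound (2) applies to every $y$ on the segment $[x,x^+]$, and

$$\|\nabla f(y)-g\|\le\tfrac32\gamma\,w(g)M(x)\|g\|\le\tfrac1{10}\|g\|.$$

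Taking $y=x^+$ gives the second claim. By the mean value theorem, some $y$ on the segment satisfies

$$\frac{F(x)-F(x^+)}\gamma=\langle g,c\rangle+\langle g,u-c\rangle+\langle\nabla f(y)-g,u\rangle\ge\big(1-\eta-\tfrac3{20}\big)\|g\|\|c\|.$$

Finally, $\|g\|\|c\|=\Phi_\tau(g)$ and $1-\frac3{20}\ge\frac56$. □

### A.3 Proof of Lemma 3

Set $\mu=0$ in the convex case. For $x\in S$, the inequality $F(x)\le\langle\nabla f(x),x-x^\star\rangle-\frac\mu2\|x-x^\star\|^2$ gives both $\|\nabla f(x)\|\ge F(x)/r$ and $\|\nabla f(x)\|^2\ge2\mu F(x)$. Hence $\Phi_\tau(\nabla f(x))\ge h(F(x))$ for the increasing function

$$h(t):=\min\big\{\tau t/r,\ \max\{t^2/r^2,\,2\mu t\}\big\}.$$

The gaps $F^k:=F(y^k)$ are nonincreasing, so every $y^k$ lies in $S$. If $F^K>\varepsilon$, then

$$qK\le\sum_{k<K}\frac{F^k-F^{k+1}}{h(F^k)}\le\int_{F^K}^{F_0}\frac{dt}{h(t)}<\int_\varepsilon^{F_0}\frac{dt}{h(t)}.$$

For $t\ge\tau r$ we have $h(t)=\tau t/r$, so this range contributes at most $\frac r\tau\log^+\frac{F_0}{\tau r}$. For $t\le\tau r$ we have both $h(t)\ge t^2/r^2$ and $h(t)\ge t\min\{\tau/r,2\mu\}$. This range contributes at most $r^2/\varepsilon$, and also at most $\max\{\frac r\tau,\frac1{2\mu}\}\log^+\frac{\tau r}\varepsilon$ if $\mu>0$. This contradicts the assumed bound on $qK$. □

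## B PROOF FOR THE FEDERATED LEVEL

*Proof of Lemma 4.* The left side is at most $2\tau$, so the claim holds if $\|y-x\|\ge6\gamma\tau$. Otherwise $\|y-x\|\le1/\sqrt{H_1}$ by (4). Write $g=\nabla f(x)$. By (3) and then (2),

$$\frac1m\sum_j\|\nabla f_{ij}(y)-g\|\le\tfrac15\|\nabla f(y)\|+\|\nabla f(y)-g\|\le\tfrac15\|g\|+\tfrac65M(x)\|y-x\|.$$

Apply Lemma 1 with $a=g$ to each client and average:

$$\|d_i(y)-c(x)\|\le\tfrac25\|c(x)\|+\tfrac{12}5w(g)M(x)\|y-x\|.$$

By (4), $\frac{12}5w(g)M(x)\le\frac3{20\gamma}\le\frac1{3\gamma}$. □

## C PROOF FOR THE DECENTRALIZED LEVEL

*Proof of Lemma 5.* The case $\lambda=0$ is immediate. Otherwise $Q_t$ is symmetric and fixes $\mathbf 1$. Since $|T_t|\le1$ on $[-1,1]$, its eigenvalues on $\mathbf 1^\perp$ have modulus at most $1/T_t(1/\lambda)\le1$. For $z=\sqrt{2(1-\lambda)}$ we have $\cosh z\le e^{z^2/2}=e^{1-\lambda}\le1/\lambda$. As $T_t$ is nondecreasing on $[1,\infty)$,

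$$T_t(1/\lambda)\ge T_t(\cosh z)=\cosh(tz)\ge\tfrac12e^{tz}.\qquad\square$$

## D PROOFS FOR THE HIERARCHICAL METHOD

### D.1 Proof of Theorem 1

*Idea.* The fresh messages are close to the clipped global gradient. Everything inherited from earlier rounds passes through $P-J$, which shrinks it faster than that gradient can shrink.

*Notation.* Put $c^k:=c(\bar x^k)$, $s^k:=\|c^k\|$ and $\mathbf U^k:=\mathrm{clip}_\tau(\mathbf V^k)$. The two inherited errors are

$$\mathbf E^k:=(\mathbf X^k-\bar x^k)/\gamma,\qquad\mathbf Z^k:=\mathbf V^k-P_k\mathbf D^k.$$

Mixing preserves row means, so $\bar v^k=\bar d^k$ and $\bar x^{k+1}=\bar x^k-\gamma\bar u^k$. Also, $P-J$ annihilates matrices with equal rows. Hence (5) gives

$$\mathbf E^{k+1}=(P-J)\big(\mathbf E^k-(\mathbf U^k-c^k)\big),\qquad\mathbf Z^{k+1}=(P-J)(\mathbf V^k-\mathbf D^k).\tag{7}$$

By Lemma 5, $\|P-J\|_2\le\frac1{16}$. We prove by induction that

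$$\bar x^k\in S,\qquad\|\mathbf E^k\|_n\le\frac{s^k}{14},\qquad\|\mathbf Z^k\|_n\le\frac{s^k}{14}.$$

This holds for $k=0$ because $\mathbf E^0=\mathbf Z^0=0$. Assume it for $k$.

*Step 1: direction.* Apply Lemma 4 with $x=\bar x^k$ and $y=x_i^k$ to each row. Minkowski's inequality gives

$$\|\mathbf D^k-c^k\|_n\le\tfrac25s^k+\tfrac13\|\mathbf E^k\|_n\le\tfrac37s^k.$$

Clipping is non-expansive and fixes $c^k$, and $\|P_k\|_2\le1$. Therefore

$$\|\mathbf U^k-c^k\|_n\le\|\mathbf V^k-c^k\|_n=\|P_k(\mathbf D^k-c^k)+\mathbf Z^k\|_n\le\big(\tfrac37+\tfrac1{14}\big)s^k=\tfrac12s^k.$$

*Step 2: descent.* In particular $\|\bar u^k-c^k\|\le\frac12s^k$. Lemma 2 with $\eta=\frac12$ gives (6), together with $\bar x^{k+1}\in S$ and $s^{k+1}\ge\frac9{10}s^k$.

*Step 3: inherited errors.* By Step 1, the two matrices multiplied by $P-J$ in (7) have norms at most $(\frac1{14}+\frac12)s^k$ and $(\frac12+\frac37)s^k$. Both are at most $s^k$, so

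$$\max\big\{\|\mathbf E^{k+1}\|_n,\|\mathbf Z^{k+1}\|_n\big\}\le\frac{s^k}{16}\le\frac{s^{k+1}}{14}.$$

This closes the induction. Summing (6) gives the nonconvex bound, and Lemma 3 with $q=\gamma/3$ gives (a) and (b). □

### D.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* On $S$ we have $M(x)\le M$, and $w\le1$ everywhere. Both left sides in (4) are thus at most $\gamma M\le\frac1{16}$. □

*Proof of Corollary 2.* First, $\gamma\tau\sqrt{H_1}=1/(C\sqrt{H_1}\widetilde R)\le1/C$. Next let $x\in S$ and $g=\nabla f(x)$. Convexity gives $F(x)\le\widetilde R\|g\|$. Since $w(g)\le1$ and $w(g)\|g\|\le\tau$,

$$\gamma\,w(g)M(x)\le\gamma\big(\widehat H_0+H_1\widetilde R\tau\big)=2/C\le\tfrac1{16}.$$

So (4) holds. Apply Theorem 1(a) with $r=\widetilde R$ and $\tau\widetilde R=\widehat H_0/H_1$. □

## E A SUPPLEMENT: HUBS WITH ARBITRARY HETEROGENEITY

GT-CLIP is iteration (5) with the rows of $\mathbf D^k$ replaced by $\nabla f_i(x_i^k)$. These rows need not be close to one vector, so here their increments must be bounded. Using $\bar x^k$ as the base point for both rounds still avoids any comparison of moduli.

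**Proposition 1** (GT-CLIP). *Let Assumption 1 hold and let $(\gamma,\tau)$ be admissible. Suppose that*

$$\|P-J\|_2\le\frac1{8\sqrt n},\qquad\|P_0-J\|_2\,\max_i\|\nabla f_i(x^0)\|\le\frac16\|\nabla f(x^0)\|.$$

*Then the conclusions of Theorem 1 hold for GT-CLIP with $2$ in place of $3$. In addition, $\|\nabla f(x_i^k)\|\le\frac{49}{48}\|\nabla f(\bar x^k)\|$ for all $i,k$.*

Theorems 3 and 7 of [HN] assume $\gamma\le1/(64M)$, $\tau\le M/\sqrt{H_1}$ and stronger mixing conditions, so they follow.

*Proof.* Keep the notation of Appendix D.1 and put $g^k:=\nabla f(\bar x^k)$. Suppose that $x\in S$, $t\le6$ and $\|y_i-x\|\le t\gamma\|c(x)\|$ for all $i$. Averaging Assumption 1 and using (4) gives

$$\frac1n\sum_i\|\nabla f_i(y_i)-\nabla f_i(x)\|\le t\gamma M(x)\|c(x)\|\le\frac t{16}\|\nabla f(x)\|.\tag{8}$$

We prove by induction that

$$\bar x^k\in S,\qquad\max_i\|e_i^k\|\le\tfrac13s^k,\qquad\|\mathbf V^k-g^k\|_n\le\tfrac16\|g^k\|.$$

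The case $k=0$ follows from $\mathbf E^0=0$ and $\mathbf V^0-g^0=(P_0-J)\mathbf D^0$.

*Step 1: descent.* Lemma 1 gives $\|\mathbf U^k-c^k\|_n\le\frac13s^k$. Lemma 2 with $\eta=\frac13$ then gives (6) with $\gamma/2$. It also gives $\bar x^{k+1}\in S$, $\|g^{k+1}\|\ge\frac9{10}\|g^k\|$ and $s^{k+1}\ge\frac9{10}s^k$.

*Step 2: consensus.* By the first identity in (7),

$$\max_i\|e_i^{k+1}\|\le\sqrt n\,\|\mathbf E^{k+1}\|_n\le\tfrac18\cdot\tfrac23s^k\le\tfrac13\min\{s^k,s^{k+1}\}.$$

*Step 3: tracking.* The points $x_i^k$ and $x_i^{k+1}$ lie within $\frac13\gamma s^k$ and $\frac53\gamma s^k$ of $\bar x^k$, respectively. Applying (8) twice at $\bar x^k$,

$$\|\mathbf D^{k+1}-\mathbf D^k\|_n\le\sqrt n\cdot\frac1n\sum_i\|\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\|\le\frac{\sqrt n}8\|g^k\|.$$

Applying (8) at $\bar x^{k+1}$ gives $\|\bar d^{k+1}-g^{k+1}\|\le\frac1{48}\|g^{k+1}\|$. Since $\mathbf V^{k+1}=\bar d^{k+1}+(P-J)(\mathbf V^k-g^k+\mathbf D^{k+1}-\mathbf D^k)$,

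$$\|\mathbf V^{k+1}-g^{k+1}\|_n\le\tfrac1{48}\|g^{k+1}\|+\tfrac18\big(\tfrac16+\tfrac18\big)\|g^k\|\le\tfrac16\|g^{k+1}\|.$$

This closes the induction. The rates follow by summation and by Lemma 3 with $q=\gamma/2$. Finally, (2) and (4) give $\|\nabla f(x_i^k)-g^k\|\le\frac13\gamma s^kM(\bar x^k)\le\frac1{48}\|g^k\|$. □
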